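# An elementary proof of asymptotic normality for joint models of grid point and response processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gervini and Baur proposed a joint latent variable model for a functional response and the points at which it is observed, and showed that its penalized maximum likelihood estimator is asymptotically normal. We give a self-contained proof in which one linear system replaces tangent cones and the general theory of constrained M-estimation. The only limit theorems needed are laws of large numbers and the ordinary central limit theorem. The proof covers the whole noncompact parameter space. It also yields existence and strong consistency of the estimator, and nonsingularity of the constrained information matrix.

## 1 Introduction

In longitudinal and functional data each subject is measured at finitely many points, and these points can be as informative as the measurements. In an online auction, for instance, the times and the amounts of the bids are both random and plausibly related. Gervini and Baur (2020) model such data by a marked Cox process whose log-intensity and response curve have correlated Gaussian scores. Their main result, Theorem 2 below, gives the limit distribution of the penalized maximum likelihood estimator. It builds on a consistency result, Theorem 1.

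The estimator is constrained, because the functional components must be orthonormal. Gervini and Baur deal with this by computing the tangent cone of the parameter space (Rockafellar and Wets, 1998) and applying the theory of Geyer (1994). That theory derives the limit of the estimator from the weak convergence of a rescaled objective function, under empirical-process conditions.

The proof in this paper is more direct. Since the constraints are quadratic, the Lagrange equations can be written exactly as a square linear system in the estimation error and the multipliers. The matrix of the system has an invertible limit, and the right-hand side is a sample mean minus a penalty term. The rate of convergence, the bias and the covariance are then obtained in one step.

Either route needs a regular likelihood, a nonsingular information matrix and a consistent estimator, and we prove all three. Consistency requires care. Consider a subject with a single observation: its density tends to infinity when the mean response passes through that observation and the response variances tend to zero. So the integrability condition that Wald (1949) imposes outside a compact set fails. Grouping subjects, as in Kiefer and Wolfowitz (1956), does not help, because a group of any fixed size may contain only one observation. We show instead that a positive fraction of the subjects penalizes extreme parameters, and that a single application of Markov's inequality controls the others.

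The ingredients have precedents. The linear system is the classical device of Aitchison and Silvey (1958) and Silvey (1959). Our identifiability argument extends to marks the moment formulas of Møller et al. (1998). The use of an informative part of the data to control the full likelihood is close to the subset argument of Jiang (2013), developed further by Ekvall and Jones (2020). Bounding the supremum of a likelihood ratio through its smoothness in the parameter goes back to Ibragimov and Has'minskii (1981); see Yoshida (2011) for the use of Sobolev inequalities. Related point process models have been treated by Geyer's method (Gervini, 2016, 2019). Our contribution is to combine these ideas into a complete elementary proof for the joint model.

## 2 Latent variable model

Let $\mathcal S$ be the observation region, of finite Lebesgue measure $|\mathcal S|$. Let $\gamma:\mathcal S\to\mathbb R^q$ be a vector of bounded basis functions, with nonsingular Gram matrix $\mathbf J=\int\gamma\gamma^T$. These conventions are implicit in Gervini and Baur (2020): their likelihood is defined only if $|\mathcal S|<\infty$, and all the bases they name are bounded.

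Each subject has a latent intensity $\Lambda(x)=\exp\{\mathbf a^T\gamma(x)\}$ and a latent response curve $G(x)=\mathbf b^T\gamma(x)$, where

$$
\mathbf a=\mathbf c_0+\mathbf{Cu},\qquad \mathbf b=\mathbf d_0+\mathbf{Dv},\qquad
(\mathbf u,\mathbf v)\sim \mathrm N(\mathbf 0,\Sigma),\qquad
\Sigma=\begin{pmatrix}\operatorname{diag}(\sigma_u^2)&\Sigma_{uv}\\ \Sigma_{uv}^T&\operatorname{diag}(\sigma_v^2)\end{pmatrix}.
$$

The columns of $\mathbf C=[\mathbf c_1,\dots,\mathbf c_{p_1}]$ and $\mathbf D=[\mathbf d_1,\dots,\mathbf d_{p_2}]$ are the coefficients of the components $\phi_k$ and $\psi_k$. The vectors $\mathbf c_0$ and $\mathbf d_0$ are those of the means $\mu$ and $\nu$.

Given $\mathbf w=(\mathbf a,\mathbf b)$, the points $x_1,\dots,x_m$ form a Poisson process with intensity $\Lambda$. The responses are $y_j=G(x_j)+\eta_j$, with independent $\mathrm N(0,\sigma_\eta^2)$ errors. The parameter is

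$$
\theta=(\operatorname{vec}\Sigma_{uv},\mathbf c_0,\dots,\mathbf c_{p_1},\mathbf d_0,\dots,\mathbf d_{p_2},\sigma_u^2,\sigma_v^2,\sigma_\eta^2)\in\mathbb R^s .
$$

Orthonormality of the components means that $\mathbf h(\theta)=\mathbf 0$, where $\mathbf h$ lists the $s_1=p_1(p_1+1)/2+p_2(p_2+1)/2$ upper-triangular entries of $\mathbf C^T\mathbf{JC}-\mathbf I$ and $\mathbf D^T\mathbf{JD}-\mathbf I$.

## 3 Penalized maximum likelihood estimation

Write $z=(\mathbf x,m,\mathbf y)$ for the data of one subject, and let $dz$ be the measure equal to $d\mathbf x\,d\mathbf y/m!$ on $\mathcal S^m\times\mathbb R^m$. Let $\Gamma$ be the $m\times q$ matrix with rows $\gamma(x_j)^T$, and let $I(\mathbf a)=\int e^{\mathbf a^T\gamma}$. For noise level $\sigma$, the density of $z$ given $\mathbf w$ is

$$
f(z\mid\mathbf w,\sigma)=\exp\Big\{\sum_{j=1}^m\mathbf a^T\gamma(x_j)-I(\mathbf a)\Big\}\,
(2\pi\sigma^2)^{-m/2}\exp\Big\{-\frac{\|\mathbf y-\Gamma\mathbf b\|^2}{2\sigma^2}\Big\}. \tag{1}
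$$

The marginal density $f_\theta(z)$ is the expectation of (1) over $\mathbf w$, with $\sigma=\sigma_\eta$. It is a probability density whether or not $\mathbf h(\theta)=\mathbf 0$.

Given a sample $z_1,\dots,z_n$, the estimator $\hat\theta_n$ maximizes

$$
\ell_n(\theta)=\frac1n\sum_{i=1}^n\log f_\theta(z_i)-\xi_n^T\mathbf P(\theta)
$$

subject to $\mathbf h(\theta)=\mathbf 0$, $\Sigma>0$ and $\sigma_\eta^2>0$. It is defined arbitrarily if there is no maximizer. Here $\xi_n$ holds four nonnegative smoothing parameters and

$$
\mathbf P(\theta)=\Big(P(\mu),\ \sum_kP(\phi_k),\ P(\nu),\ \sum_kP(\psi_k)\Big)^T .
$$

The roughness penalty $P$ may be any nonnegative, even, continuously differentiable function of the basis coefficients, such as $P(g)=\int(g'')^2$.

## 4 Asymptotics and inference

Permuting the components or changing their signs does not affect $\ell_n$. To remove this ambiguity, let $\Theta$ be the set of parameters that satisfy the constraints of Section 3 and also

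$$
\sigma_{u1}>\dots>\sigma_{up_1},\qquad \sigma_{v1}>\dots>\sigma_{vp_2},\qquad c_{k1}\ge0,\quad d_{k1}\ge0\quad(k\ge1).
$$

The basis stays fixed as $n\to\infty$. The assumptions are those of Gervini and Baur (2020).

**A1** The estimated components are labeled by decreasing variance, and signed so that their first nonzero coefficients are positive.

**A2** The $z_i$ are independent with density $f_{\theta_0}$, where $\theta_0\in\Theta$ has $c_{k1,0}>0$ and $d_{k1,0}>0$ for all $k\ge1$.

**A3** $\xi_n\to\mathbf 0$.

The first theorem strengthens their consistency result from convergence in probability to almost sure convergence. All proofs are in the Supplementary Material that follows Section 5.

**Theorem 1.** *Suppose A1–A3 hold. With probability one, a maximizer $\hat\theta_n$ exists for all large $n$, and every sequence of maximizers converges to $\theta_0$.*

Let $\mathbf A(\theta)$ and $\mathsf D\mathbf P(\theta)$ be the Jacobian matrices of $\mathbf h$ and $\mathbf P$, and put $\mathbf A=\mathbf A(\theta_0)$. Let the rows of $\mathbf B$ be an orthonormal basis of the null space of $\mathbf A$. Fisher's information matrix is

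$$
\mathbf F_0=E_{\theta_0}\{\nabla\log f_{\theta_0}(z)\,\nabla\log f_{\theta_0}(z)^T\}.
$$

The limit distribution requires a rate for the smoothing parameters.

**A4** $\sqrt n\,\xi_n\to\kappa$ for some finite $\kappa$.

**Theorem 2.** *Suppose A1–A4 hold. Then $\mathbf{BF}_0\mathbf B^T$ is nonsingular and*

$$
\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{D}\mathrm N\big(-\mathbf V\,\mathsf D\mathbf P(\theta_0)^T\kappa,\ \mathbf V\big),
\qquad \mathbf V=\mathbf B^T(\mathbf{BF}_0\mathbf B^T)^{-1}\mathbf B .
$$

## 5 Discussion

The simplification is possible because, under A2, no inequality constraint is active at $\theta_0$. Geyer's theory also covers active inequalities, such as the nonnegativity constraints in Gervini (2016), but that generality is not needed here. Our proof uses no set convergence, stochastic equicontinuity, functional weak convergence or preliminary $\sqrt n$-rate.

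The supplement of Gervini and Baur (2020) was not available to us. Our comparison is therefore with the method described in their Section 4, and concerns the tools required rather than the number of pages. We know of no other proof of their theorem. Like them, we keep $q$ fixed and take the scores to be Gaussian. Our constants depend on $q$, so the argument does not address growing bases.

## Supplementary Material

### S1 Notation and tools

The letters $M$, $k$ and $c$ denote positive constants that may change from line to line. Norms are Euclidean. We write $f_0$ for $f_{\theta_0}$ and $E_0$ for expectation under it.

Let $\Theta^*$ be defined like $\Theta$, but allowing singular $\Sigma\ge0$ and tied variances. By A2, the sets $\Theta$, $\Theta^*$ and $\{\mathbf h=\mathbf 0\}$ coincide near $\theta_0$.

We can write $\mathbf w=\beta+\mathbf L\zeta$, with $\zeta$ standard normal in $\mathbb R^{p_1+p_2}$ and

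$$
\beta=(\mathbf c_0,\mathbf d_0),\qquad \mathbf L=\operatorname{diag}(\mathbf C,\mathbf D)\,\Sigma^{1/2},\qquad \sigma=\sigma_\eta .
$$

The map $\theta\mapsto\omega=(\beta,\mathbf L,\log\sigma)$ is continuous on $\Theta^*$ and smooth on a ball of $\mathbb R^s$ around $\theta_0$. We let $\omega$ range freely over its Euclidean space $\mathbb R^d$, and define

$$
f_\omega(z)=E_\zeta f(z\mid\beta+\mathbf L\zeta,\sigma).
$$

The sizes of the data and of the parameter are measured by

$$
N(z)=1+m+\|\mathbf y\|^2,\qquad T(\omega)=(1+\|\beta\|+\|\mathbf L\|)(\sigma+1/\sigma).
$$

Note that $\int e^{-N}dz<\infty$, that $T\ge1+\|\omega\|$, and that $\log T$ is Lipschitz.

We use two standard tools. The first is the uniform law of large numbers (Jennrich, 1969, Theorem 2). If $g(z,\theta)$ is measurable in $z$, continuous in $\theta$ on a compact set, and dominated by an integrable function of $z$, then its sample means converge to its expectation uniformly in $\theta$, almost surely. The limit is continuous by dominated convergence.

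The second is that, for a smooth $g$ and a unit cube $Q\subset\mathbb R^d$ with sides parallel to the axes,

$$
\sup_Q|g|\le\sum_{\alpha\in\{0,1\}^d}\int_Q|\partial^\alpha g|. \tag{2}
$$

This follows by applying $|g(t)|\le\int_0^1(|g|+|g'|)$ in each coordinate.

### S2 Regularity of the likelihood

**Lemma 1.** *The density $f_\omega(z)$ is positive and smooth in $\omega$. For each multi-index $\alpha$:*

*(a) $\int e^{-N}|\partial^\alpha f_\omega|\,dz\le MT^k$ for all $\omega$;*

*(b) $|\log f_\omega|+|\partial^\alpha f_\omega|/f_\omega\le MN^k$ on each bounded set of $\omega$, with $M$ depending on the set;*

*(c) $\int N^j\sup_{\omega\in Q}|\partial^\alpha f_\omega|\,dz<\infty$ for every $j$ and every unit cube $Q$.*

*Proof.* Put $U=1+\|\zeta\|+I(\mathbf a)$. Then $1/\sigma\le T$ and $\|\mathbf w\|\le TU$. The vector $\mathbf w$ is linear in $(\beta,\mathbf L)$, with partial derivatives bounded by $U$. Since $\gamma$ is bounded, each derivative of $I(\mathbf a)$ with respect to $\mathbf a$ is bounded by $MI(\mathbf a)$. So each $\omega$-derivative of positive order of the logarithm of (1) is bounded by $M(TNU)^k$, and therefore

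$$
|\partial^\alpha f(z\mid\mathbf w,\sigma)|\le M(TNU)^kf(z\mid\mathbf w,\sigma). \tag{3}
$$

For $\omega$ in a bounded set, (1) also gives

$$
e^Uf(z\mid\mathbf w,\sigma)\le\exp\{MN(1+\|\zeta\|)\}. \tag{4}
$$

The expectation over $\zeta$ of the right side is at most $e^{MN^2}$. Thus (3) and (4) justify differentiation under $E_\zeta$.

(a) We have $N^ke^{-N}\le Me^{-m/2}$. Since $m$ is Poisson given $\zeta$, we also have $E(e^{-m/2}\mid\zeta)=e^{-cI(\mathbf a)}$ with $c=1-e^{-1/2}$. By (3), the integral is at most

$$
MT^kE_\zeta\{U^ke^{-cI(\mathbf a)}\}\le MT^kE_\zeta(1+\|\zeta\|)^k .
$$

(b) Jensen's inequality gives $\log f_\omega(z)\ge E_\zeta\log f(z\mid\mathbf w,\sigma)\ge-MN$. Together with (4), this shows that $|\log f_\omega|\le MN^2$ and that $E_\omega(e^U\mid z)\le e^{M_1N^2}$ for some $M_1$. Since $U^k\le M(N^{2k}+e^{U-M_1N^2})$, it follows that $E_\omega(U^k\mid z)\le MN^{2k}$. Then (3) gives

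$$
|\partial^\alpha f_\omega|/f_\omega\le MN^kE_\omega(U^k\mid z)\le MN^{3k}.
$$

(c) By (2) and (b), the integral is at most $M\sup_{\omega\in Q}E_\omega N^{j+k}$. Given $\zeta$, the count $m$ is Poisson with mean at most $Me^{M\|\zeta\|}$. Given also the points, the $y_j$ are normal with bounded variance and means bounded by $M(1+\|\zeta\|)$. So every moment of $N$ is bounded on $Q$. ∎

By (b), (c) and the chain rule, the first two $\theta$-derivatives of $\log f_\theta$ are dominated near $\theta_0$ by a square-integrable function. By (c), $\int\chi f_\theta\,dz$ can be differentiated under the integral sign near $\theta_0$ whenever $|\chi|\le MN^j$. Taking $\chi=1$ gives

$$
E_0\nabla\log f_{\theta_0}=\mathbf 0,\qquad -E_0\nabla^2\log f_{\theta_0}=\mathbf F_0. \tag{5}
$$

### S3 Identifiability and information

One moment formula gives both identifiability and nonsingularity.

**Lemma 2.** *(a) If $\theta\in\Theta^*$ and $f_\theta=f_0$ almost everywhere, then $\theta=\theta_0$.*

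*(b) If $\mathbf A\delta=\mathbf 0$ and $\delta^T\mathbf F_0\delta=0$, then $\delta=\mathbf 0$.*

*Proof.* Let $\mathbf K=\mathbf{LL}^T$ and $\tau=(\beta,\mathbf K,\sigma^2)$. Fix $r\in\{1,2\}$, $\mathbf t\in\mathbb R^r$ and a measurable $S'\subseteq\mathcal S^r$. Let $\chi(z)$ be the sum of $\exp(\mathrm i\sum_lt_ly_{j_l})$ over all $r$-tuples of distinct indices with $(x_{j_1},\dots,x_{j_r})\in S'$. Then $|\chi|\le N^2$.

Given $\mathbf w$, the expected number of $r$-tuples of distinct indices is $I(\mathbf a)^r$. Given also $m$, the points are independent with density $\Lambda/I(\mathbf a)$. Hence

$$
E(\chi\mid\mathbf w)=\int_{S'}\exp\big(\mathbf g^T\mathbf w-\tfrac12\sigma^2\|\mathbf t\|^2\big)\,d\mathbf x,
\qquad \mathbf g=\sum_{l=1}^r\mathbf g_l,\quad \mathbf g_l=\big(\gamma(x_l),\,\mathrm it_l\gamma(x_l)\big).
$$

Averaging over the Gaussian vector $\mathbf w$,

$$
E_\theta\chi=\int_{S'}e^{H_r(\tau)}d\mathbf x,\qquad
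H_r(\tau)=\mathbf g^T\beta+\tfrac12\mathbf g^T\mathbf{Kg}-\tfrac12\sigma^2\|\mathbf t\|^2. \tag{6}
$$

The map $\tau\mapsto(H_1,H_2)$ is linear, and we claim it is injective on real triples with $\mathbf K$ symmetric. Suppose $H_1$ and $H_2$ vanish for all $\mathbf t$ and almost all $\mathbf x$. Subtracting from $H_2$ the two copies of $H_1$ leaves $\mathbf g_1^T\mathbf{Kg}_2=0$. Comparing coefficients in $t_1$ and $t_2$, each $q\times q$ block $\mathbf K'$ of $\mathbf K$ satisfies $\gamma(x_1)^T\mathbf K'\gamma(x_2)=0$ almost everywhere. So $\mathbf{JK}'\mathbf J=\mathbf O$, and $\mathbf K=\mathbf O$. The coefficients of $1$, $t_1$ and $t_1^2$ in $H_1$ then give $\beta=\mathbf 0$ and $\sigma^2=0$.

To pass from $\tau$ to $\theta$, note that the upper blocks of $\mathbf K$ are $\mathbf K_{aa}=\mathbf C\operatorname{diag}(\sigma_u^2)\mathbf C^T$ and $\mathbf K_{ab}=\mathbf C\Sigma_{uv}\mathbf D^T$. When $\mathbf h(\theta)=\mathbf 0$, therefore,

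$$
\mathbf K_{aa}\mathbf J\mathbf c_k=\sigma_{uk}^2\mathbf c_k,\qquad \Sigma_{uv}=\mathbf C^T\mathbf{JK}_{ab}\mathbf{JD}. \tag{7}
$$

Since $\mathbf K_{aa}\mathbf J$ maps into the span of the $\mathbf c_k$, it has no other nonzero eigenvalues. At $\theta_0$ its $p_1$ nonzero eigenvalues are simple. The same statements hold for the $\mathbf d_k$ and $\sigma_{vk}^2$.

(a) By (6), $e^{H_r(\tau-\tau_0)}=1$ for almost all $\mathbf x$. By continuity in $\mathbf t$, one null set serves for all $\mathbf t$. The exponent is continuous in $\mathbf t$ and real at $\mathbf t=\mathbf 0$, so it vanishes. Thus $\tau=\tau_0$. Now (7) and the ordering determine the variances, and determine the normalized vectors $\mathbf c_k$ and $\mathbf d_k$ up to sign. The signs are fixed by A2, and then (7) determines $\Sigma_{uv}$.

(b) Let a dot denote the derivative at $\theta_0$ in the direction $\delta$. Since $\delta^T\mathbf F_0\delta=0$, we have $\dot f=0$ almost everywhere. Differentiating (6) gives $H_r(\dot\tau)e^{H_r(\tau_0)}=0$ almost everywhere, so $\dot\tau=0$.

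Since $\dot{\mathbf h}=\mathbf A\delta=\mathbf 0$, the identities (7) hold to first order in the direction $\delta$. Hence

$$
(\mathbf K_{aa}\mathbf J-\sigma_{uk}^2\mathbf I)\,\dot{\mathbf c}_k=2\sigma_{uk}\dot\sigma_{uk}\,\mathbf c_k .
$$

Multiplying on the left by $\mathbf c_k^T\mathbf J$ gives $\dot\sigma_{uk}=0$. The eigenvalue is simple, so $\dot{\mathbf c}_k$ is a multiple of $\mathbf c_k$. But $\dot{\mathbf h}=\mathbf 0$ includes $\mathbf c_k^T\mathbf J\dot{\mathbf c}_k=0$, so $\dot{\mathbf c}_k=\mathbf 0$. Likewise $\dot\sigma_{vk}=0$ and $\dot{\mathbf d}_k=\mathbf 0$, and then $\dot\Sigma_{uv}=\mathbf O$ by (7). The remaining coordinates of $\delta$ are coordinates of $\dot\tau$. ∎

### S4 Consistency

We first find a set of subjects whose density is small at every extreme parameter.

**Lemma 3.** *There is a set $R$ with $\Pr_0(z\in R)>0$ such that $f_\omega(z)\le M/T(\omega)$ for all $z\in R$ and all $\omega$.*

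*Proof.* Let $2\varepsilon=\min_{\|\mathbf a\|=1}|\mathcal S|^{-1}\int|\mathbf a^T\gamma|$, which is positive because $\mathbf J$ is nonsingular. Apply the law of large numbers to $\gamma$ and $\gamma\gamma^T$ at uniform random points of $\mathcal S$. It shows that, for some fixed $m\ge q+2$, there is a set of $\mathbf x\in\mathcal S^m$ of positive measure on which

$$
\operatorname{rank}\Gamma=q,\qquad \Big\|\frac1m\sum_{j=1}^m\gamma(x_j)-\frac1{|\mathcal S|}\int\gamma\Big\|\le\varepsilon .
$$

For such $\mathbf x$ and almost every $\mathbf y$, the matrix $[\mathbf y,\Gamma]$ has full column rank. Fix such a $z$, and let the constants depend on it for the moment.

Put $\lambda=m/|\mathcal S|$. The inequality $\lambda t-e^t\le M-\lambda|t|$ bounds the first exponent in (1):

$$
\sum_j\mathbf a^T\gamma(x_j)-I(\mathbf a)\le m\varepsilon\|\mathbf a\|+\int\big(\lambda\,\mathbf a^T\gamma-e^{\mathbf a^T\gamma}\big)\le M-m\varepsilon\|\mathbf a\|.
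$$

By the rank condition, $\rho=\|\mathbf y-\Gamma\mathbf b\|\ge c(1+\|\mathbf b\|)$. Using $e^{-t^2/2}\le Mt^{-(m\pm1)}$ at $t=\rho/\sigma$, and $m\ge3$, we get

$$
\sigma^{-m}e^{-\rho^2/(2\sigma^2)}\le M\min(\sigma,1/\sigma)(1+\|\mathbf b\|)^{-2}.
$$

Consequently

$$
f(z\mid\mathbf w,\sigma)\le\frac{M}{(\sigma+1/\sigma)(1+\|\mathbf w\|^2)}\quad\text{for all }\mathbf w\text{ and }\sigma. \tag{8}
$$

By countable additivity, one value of $M$ works on a set $R$ of positive measure. This set has positive probability because $f_0>0$.

It remains to average (8) over $\mathbf w$. Each coordinate is $w_j=\beta_j+L_jt$, where $L_j$ is the norm of the $j$th row of $\mathbf L$ and $t$ has the standard normal density $\varphi$. Since $|\beta_j|+L_j\le|w_j|+L_j(1+|t|)$,

$$
E\,\frac{|\beta_j|+L_j}{1+w_j^2}\le\frac12+\int\frac{L_j(1+|t|)\varphi(t)}{1+(\beta_j+L_jt)^2}\,dt\le\frac12+\pi\sup_t\,(1+|t|)\varphi(t).
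$$

Summing over $j$ shows that $(1+\|\beta\|+\|\mathbf L\|)\,E\{(1+\|\mathbf w\|^2)^{-1}\}$ is bounded, which proves the lemma. ∎

The next lemma shows that the other subjects cannot make up for this loss. Let $\Pi_n(\omega)=\prod_{i=1}^nf_\omega(z_i)/f_0(z_i)$.

**Lemma 4.** *With probability one, for all large $n$,*

$$
n^{-1}\log\Pi_n(\omega)\le M-c\log T(\omega)\quad\text{for all }\omega\in\mathbb R^d .
$$

*Proof.* Give each subject the weight $W_\omega(z)=e^{-N(z)}T(\omega)^{1_R(z)}$. By Lemmas 3 and 1(a), there is a $k$, now fixed, such that

$$
\int W_\omega f_\omega\,dz\le M,\qquad \int W_\omega|\partial^\alpha f_\omega|\,dz\le MT^k\quad\text{for }\alpha\in\{0,1\}^d. \tag{9}
$$

Put $k_0=kd+d+1$, let $n_R$ be the number of $z_i$ in $R$, and define

$$
\overline W_n(\omega)=T^{-k_0}\prod_{i=1}^nW_\omega(z_i)=T^{\,n_R-k_0}e^{-\sum_iN(z_i)},\qquad
Z_n=\sum_{\alpha\in\{0,1\}^d}\int_{\mathbb R^d}\overline W_n\,|\partial^\alpha\Pi_n|\,d\omega .
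$$

By the product rule, $\partial^\alpha\Pi_n$ is a sum of at most $n^d$ products, each with at most $d$ differentiated factors. Independence and (9) give

$$
E_0Z_n\le2^dn^dM^n\int T^{-d-1}d\omega\le M_2^n
$$

for some $M_2$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $Z_n\le(2M_2)^n$ for all large $n$.

Since $\log T$ is Lipschitz, $\overline W_n$ varies by a factor of at most $M^n$ on any unit cube. Applying (2) to $\Pi_n$ therefore gives $\overline W_n\Pi_n\le M^nZ_n$ on all of $\mathbb R^d$. Taking logarithms, for large $n$ and all $\omega$,

$$
\frac1n\log\Pi_n(\omega)\le M+\frac1n\sum_{i=1}^nN(z_i)-\frac{n_R-k_0}{n}\log T(\omega).
$$

Almost surely, the sample mean of $N$ tends to $E_0N<\infty$ and $n_R/n$ tends to $\Pr_0(z\in R)>0$. As $\log T\ge0$, the lemma follows. ∎

**Proof of Theorem 1.** The penalty is nonnegative, so

$$
\ell_n(\theta)-\ell_n(\theta_0)\le n^{-1}\log\Pi_n(\omega(\theta))+\xi_n^T\mathbf P(\theta_0).
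$$

By Lemma 4 and A3, there is a constant $T_0$ such that, almost surely for large $n$, we have $\ell_n(\theta)<\ell_n(\theta_0)$ for every $\theta\in\Theta^*$ outside

$$
\mathcal K=\{\theta\in\Theta^*:T(\omega(\theta))\le T_0\}.
$$

This set is compact. Indeed, orthonormality bounds $\mathbf C$ and $\mathbf D$, while $T\le T_0$ bounds $\beta$, $\log\sigma_\eta$ and $\Sigma^{1/2}=\operatorname{diag}(\mathbf C^T\mathbf J,\mathbf D^T\mathbf J)\mathbf L$. The remaining constraints are closed.

By Lemma 1, A3 and the uniform law of large numbers, $\ell_n(\theta)\to E_0\log f_\theta$ uniformly on $\mathcal K$, almost surely. The limit is continuous. By Jensen's inequality and Lemma 2(a), its only maximizer is $\theta_0$.

Hence, for every small closed ball $\mathcal U$ centered at $\theta_0$, eventually $\ell_n<\ell_n(\theta_0)$ on $\Theta^*\setminus\mathcal U$. The maximum over $\Theta^*$ is then attained, and only in the compact set $\Theta^*\cap\mathcal U=\Theta\cap\mathcal U$. Every parameter allowed in Section 3 lies in $\Theta^*$ after the relabeling in A1, so the theorem follows. ∎

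### S5 Asymptotic normality

**Proof of Theorem 2.** By Lemma 2(b), $\mathbf{BF}_0\mathbf B^T$ is nonsingular. The matrix $\mathbf A$ has full row rank: for any symmetric $\mathbf Y$, the derivative of $\mathbf C^T\mathbf{JC}$ in the direction $\mathbf{CY}/2$ is $\mathbf Y$, and likewise for $\mathbf D$.

By Theorem 1, for large $n$ the estimator is a local maximizer of $\ell_n$ on $\{\mathbf h=\mathbf 0\}$, and $\mathbf A(\hat\theta_n)$ has full row rank. So there are Lagrange multipliers $\lambda_n$ with

$$
\nabla\ell_n(\hat\theta_n)=\mathbf A(\hat\theta_n)^T\lambda_n .
$$

Put $\delta_n=\hat\theta_n-\theta_0$ and

$$
\mathbf S_n=\frac1n\sum_{i=1}^n\nabla\log f_{\theta_0}(z_i),\qquad
\mathbf F_n=-\int_0^1\frac1n\sum_{i=1}^n\nabla^2\log f_{\theta_0+t\delta_n}(z_i)\,dt .
$$

Then $\nabla\ell_n(\hat\theta_n)=\mathbf S_n-\mathbf F_n\delta_n-\mathsf D\mathbf P(\hat\theta_n)^T\xi_n$. Because $\mathbf h$ is quadratic, we also have

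$$
\mathbf 0=\mathbf h(\hat\theta_n)-\mathbf h(\theta_0)=\mathbf A(\theta_0+\delta_n/2)\,\delta_n .
$$

Together these form the exact linear system

$$
\begin{pmatrix}\mathbf F_n&\mathbf A(\hat\theta_n)^T\\ \mathbf A(\theta_0+\delta_n/2)&\mathbf O\end{pmatrix}
\begin{pmatrix}\delta_n\\ \lambda_n\end{pmatrix}
=\begin{pmatrix}\mathbf S_n-\mathsf D\mathbf P(\hat\theta_n)^T\xi_n\\ \mathbf 0\end{pmatrix}. \tag{10}
$$

Theorem 1, the uniform law of large numbers and (5) give $\mathbf F_n\to\mathbf F_0$ almost surely. So the matrix in (10) converges to the matrix of the system

$$
\mathbf F_0\delta+\mathbf A^T\lambda=\mathbf r,\qquad \mathbf A\delta=\mathbf 0 .
$$

The second equation says that $\delta=\mathbf B^T\mathbf B\delta$. Multiplying the first by $\mathbf B$ then gives $\delta=\mathbf{Vr}$. If $\mathbf r=\mathbf 0$, then $\delta=\mathbf 0$, and $\lambda=\mathbf 0$ because $\mathbf A$ has full row rank. Thus the limit matrix is invertible, and the upper left block of its inverse is $\mathbf V$.

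Solving (10), we obtain

$$
\sqrt n(\hat\theta_n-\theta_0)=\{\mathbf V+o_P(1)\}\big\{\sqrt n\,\mathbf S_n-\mathsf D\mathbf P(\hat\theta_n)^T\sqrt n\,\xi_n\big\}
$$

with probability tending to one. By (5), the central limit theorem and A4, the last factor converges in distribution to $\mathrm N(-\mathsf D\mathbf P(\theta_0)^T\kappa,\mathbf F_0)$. Since $\mathbf{VF}_0\mathbf V=\mathbf V$, Slutsky's lemma completes the proof. ∎
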